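\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Nearly matching cost bounds for adaptive importance sampling\\ in linear ansatz spaces}
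\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling of a diffusion works only if the control is close to optimal, and in practice the control has to be learned within an ansatz space. We ask how much this learning costs. Consider a problem with bounded time horizon and $p$ bounded basis functions. Suppose that some unknown combination of them, with coefficient vector in the unit ball, has relative error at most $r\le 1/10$ from every starting point. Given exact simulation of trajectory segments with restarts, we estimate the quantity of interest to any relative accuracy at cost $\exp(Cr\sqrt{p\log p})$ times a polynomial factor, and we find a control whose Kullback--Leibler divergence from the optimal path measure is $O(r^2)$. No initial guess, mixing condition or bound on the dimension is needed. Conversely, for $r\ge C\log p/\sqrt p$ there are two-dimensional problems of this kind on which every estimation algorithm needs $\exp(cr\sqrt p)$ evaluations. Hence, up to logarithmic factors, the worst-case cost is polynomial exactly when the ansatz space attains relative error $p^{-1/2}$.
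\end{abstract}

\section{Introduction}

Many quantities in molecular dynamics, finance and statistics are expectations of path functionals that are dominated by rare trajectories of a diffusion. Importance sampling makes these trajectories typical by adding a control to the drift, and it corrects for the change with Girsanov weights. One control $u^*$ gives an estimator with zero variance. Hartmann and Richter \cite{HR} showed how fragile this optimum is: the relative error of a control $u$ grows exponentially in the accumulated error $\int|u^*-u|^2\dd s$.

Their bounds say how good a control has to be, but not whether such a control can be found. The usual approach is to choose basis functions and to fit their coefficients to simulated trajectories. This is circular, because informative trajectories are obtained only once the control is already good. An iteration may then settle on a control whose weights look almost constant, although it misses a substantial part of the expectation. The outlook of \cite{HR} accordingly asks for approximation schemes that remain stable in high dimensions.

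In this article we study this question under an assumption that concerns only the expressiveness of the ansatz space. We suppose that the time horizon is bounded, that there are $p$ bounded basis functions, and that some coefficient vector in the unit ball gives relative error at most $r\le 1/10$ from every starting point. If this vector were known, a few trajectories would determine the expectation up to a constant factor. When it is unknown, we prove that the worst-case cost of estimation satisfies
\begin{equation}\label{eq:informal}
 \exp\big(c\,r\sqrt p\big)\;\lesssim\;\text{cost}\;\le\;\text{poly}\cdot\exp\big(C\,r\sqrt{p\log p}\big).
\end{equation}
The upper bound assumes that trajectory segments can be simulated exactly and restarted from visited states. Its polynomial factor involves $p$, $1/r$, the inverse accuracy and the energy of the basis functions, and nothing else. The lower bound holds for $r\ge C\log p/\sqrt p$ and applies to all algorithms, even those that know the dynamics.

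An ansatz space with $r\lesssim p^{-1/2}$ is therefore always sufficient for estimation at polynomial cost, however metastable the process is. On the other hand, a control with small constant relative error in the ansatz space is not sufficient, and no choice of loss function can change this.

The upper bound rests on three observations. First, the mean logarithmic weight of a control is cheap to estimate, and resampling according to it corrects the control at a cost exponential in its suboptimality. Second, this suboptimality is comparable, at each starting point, to a computable quadratic form in the unknown parameter error. Checking a few starting points thus bounds it at all the others that were visited. Third, each check relies only on checks at later times, which removes the circularity. For the lower bound we hide a target on the boundary of the hyperbolic plane. There are exponentially many distinguishable targets, and yet their optimal controls fit approximately into a space of polynomial dimension.

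\subsection{Literature overview}

The sample size of importance sampling with a given proposal is characterized in \cite{CD,BS}, and bounds for diffusions in terms of the control error are given in \cite{HR}. Controls are fitted by gradient descent in \cite{HS}, by the cross-entropy method in \cite{ZWHWS,KR}, and by the log-variance and other losses in \cite{NR}. A discrete-time counterpart is controlled sequential Monte Carlo \cite{HBDD}. We are not aware of a bound on the total cost of any of these schemes that assumes only that the ansatz space contains a good control. It is known that a \emph{given} approximation of the value function, accurate up to an additive constant, permits efficient sampling \cite{SJ,Roh,Gol}. Our Lemma \ref{lem:particle} is a version of this fact.

The closest results come from reinforcement learning. Foster, Mhammedi and Rohatgi \cite{FMR} show that Kullback--Leibler regularized control problems in discrete time can be solved efficiently with restarts if the optimal value function is exactly linear in given features. This is an analogue of our case $r=0$. Restarting from a small set of states that covers the feature space also appears in \cite{Yin,MFR}, and our parameter update is in the spirit of \cite{RGB}. Du, Kakade, Wang and Yang \cite{DKWY} and Lattimore, Szepesv\'ari and Weisz \cite{LSW} showed that approximation errors in bandit and control problems are amplified by a factor of order $\sqrt p$, with lower bounds based on nearly orthogonal features. There the error is uniform and limits the attainable accuracy. In our setting it is controlled only on average along trajectories, every accuracy is attainable, and the error determines the cost. To our knowledge both bounds in \eqref{eq:informal} are new.

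Among the tools we borrow are symmetric tensor powers as used by Alon \cite{Alon} and Barvinok \cite{Bar}, Khachiyan's determinant argument \cite{Kha}, and random Fourier features \cite{RR}.

\subsection{Outline of the paper}

Section \ref{sec:setting} describes the setting and states the results. Section \ref{sec:upper} constructs the algorithm, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:conclusion} lists what remains open. The appendix contains the more technical proofs and some auxiliary statements. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Importance sampling with an ansatz space}\label{sec:setting}

Consider the diffusion in $\R^d$ given by
\begin{equation}\label{eq:sde}
 \mathrm dX_s=b(X_s,s)\dd s+\sigma(X_s,s)\dd W_s,\qquad X_t=x,
\end{equation}
with the filtration $(\F_s)$ generated by $W$. The coefficients satisfy the usual Lipschitz and growth conditions, whose constants will play no role. Let $O\subset\R^d$ be open, possibly $O=\R^d$, and let $\tau$ be the minimum of $T<\infty$ and the exit time from $O$. We call $Z_s=(X_{s\wedge\tau},s\wedge\tau)$ the state, and we write $\P_z$ and $\E_z$ when the starting point is $z=(x,t)\in\overline O\times[0,T]$. Integrands are set to zero after $\tau$, and time integrals without limits run over $[t,T]$.

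Let $f$ be a measurable running cost. Let $g$ be a measurable function on the set of \emph{terminal points}, that is, points with $x\in\partial O$ or $t=T$. We put
\[
 \W=\int f(Z_s)\dd s+g(Z_T),\qquad \psi(z)=\E_z\big[e^{-\W}\big],\qquad V=-\log\psi,
\]
and assume that $\W$ is almost surely finite and that $\psi<\infty$. The quantity of interest is $\Z=\psi(z_0)$ for a given $z_0=(x_0,0)$. The optimal path measure is $\mathrm d\Q_z=e^{-\W}\mathrm d\P_z/\psi(z)$. By martingale representation it arises from $\P_z$ by giving $W$ a progressively measurable drift $u^*$. If $V$ is smooth, then $u^*=-\sigma^\top\nabla V$.

The basis functions are the columns of a measurable map $\phi:\overline O\times[0,T]\to\R^{d\times p}$, $p\ge2$, whose Frobenius norm is bounded by $B$. We consider the controls
\[
 u_\theta=\phi\,\theta,\quad|\theta|\le1,\qquad\text{and set}\qquad\beta=\max\{1,B^2T\}.
\]
Larger coefficients are accommodated by rescaling $\phi$. Let $\P^\theta_z$ be the Girsanov transform under which $W^\theta_s=W_s-\int_t^su_\theta\dd s'$ is a Brownian motion, so that $X$ has drift $b+\sigma u_\theta$. The importance weight and its relative error are
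\begin{equation}\label{eq:weight}
 w_\theta=\exp\Big(-\W-\int u_\theta\cdot\mathrm dW^\theta-\frac12\int|u_\theta|^2\dd s\Big),\qquad
 r_z(\theta)=\frac{\sqrt{\Var^\theta_z(w_\theta)}}{\psi(z)}.
\end{equation}

\begin{assumption}[Quality of the ansatz space]\label{ass}
There is a vector $\theta^*$ with $|\theta^*|\le1$ such that $r_z(\theta^*)\le r$ for all starting points $z$, where $0<r\le1/10$.
\end{assumption}

By \cite[Corollary 3.6]{HR} this holds, for example, if $|u^*-u_{\theta^*}|\le h(t)$ with $\int_0^Th^2\dd t\le\log(1+r^2)$.

We measure \emph{cost} by counting arithmetic operations on real numbers (including $\exp$, $\log$ and uniform random numbers) and simulated segments. A segment is a piece of a controlled trajectory, started at $z_0$ or at a state produced earlier. It comes with the integrals $\int f\dd s$, $\int\phi^\top\mathrm dW^\theta$ and $\int\phi^\top\phi\dd s$ along it, and with the value of $g$ if it ends in a terminal point. As in \cite{HR}, time discretization is not considered.

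\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption \ref{ass} hold, let $0<\varepsilon\le1/2$ and put $M=\max\{p,\beta,1/r,1/\varepsilon\}$. There is an algorithm, which is given $p,B,T,r,\varepsilon$ but not $\theta^*$, whose cost is at most
\begin{equation}\label{eq:cost}
 M^C\exp\big(Cr\sqrt{p\log p}\big)
\end{equation}
and which returns $\widehat\Z>0$ and $\widehat\theta$ such that, with probability at least $3/4$,
\[
 |\widehat\Z/\Z-1|\le\varepsilon\qquad\text{and}\qquad\KL\big(\P^{\widehat\theta}_{z_0}\,\big|\,\Q_{z_0}\big)\le70r^2.
\]
\end{theorem}

\begin{corollary}[Unbiased estimation]\label{cor:unbiased}
Under the assumptions of Theorem \ref{thm:upper}, there is a nonnegative unbiased estimator of $\Z$ with variance at most $\varepsilon^2\Z^2$ whose cost obeys a bound of the form \eqref{eq:cost}.
\end{corollary}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $p\ge2$ and $r\le1/10$ be such that $T:=c_0r\sqrt p\ge\log p$. Then there are a linear SDE in $\R^2$ with horizon $T$, a domain, a starting point, $p$ basis functions with $B\le CT$, and a finite family of terminal costs $g$, with $f=0$, such that the following holds.
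\begin{enumerate}
\item Every member of the family satisfies Assumption \ref{ass}.
\item Suppose that a randomized algorithm knows all data except for the choice of $g$, evaluates $g$ at no more than $N$ adaptively chosen terminal points, and achieves $|\widehat\Z/\Z-1|\le1/6$ with probability at least $3/4$ for every member. Then $N\ge\frac18\exp(c_0r\sqrt p/4)$.
\end{enumerate}
\end{theorem}

\begin{remark}[The threshold]
In Theorem \ref{thm:lower} we have $M\le p^C$, and a simulated segment evaluates $g$ at most once. The exponents in the two theorems therefore agree up to a factor $C\sqrt{\log p}$. The cost is polynomial in $M$ if $r=O(\sqrt{\log p/p})$, and the worst-case cost is superpolynomial if $r\sqrt p/\log p\to\infty$. If the ansatz is exact, one may take $r=1/(10\sqrt p)$.
\end{remark}

\begin{remark}[Rare events]
The dimension $d$ enters only through the effort of simulating a segment and through the choice of the basis. The size of $\Z$ does not appear in \eqref{eq:cost}. In small noise problems with noise variance $\eta$ one typically has $\beta\sim\log(1/\Z)\sim1/\eta$, and then \eqref{eq:cost} is polynomial in $1/\eta$ for given $p$ and $r$.
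\end{remark}

\section{Learning the control by restarts}\label{sec:upper}

In this section Assumption \ref{ass} is in force. Until Section \ref{sec:algorithm} we fix a candidate $\theta$ with $|\theta|\le1$ and write
\[
 \xi=\theta^*-\theta,\qquad\delta=u^*-u_{\theta^*},\qquad\alpha=u^*-u_\theta=\delta+\phi\xi.
\]

\subsection{Suboptimality and parameter error}

To each starting point we attach a number, a matrix and a vector,
\[
 K(z)=\frac12\E^\theta_z\int|\alpha|^2\dd s,\qquad
 A(z)=\E^\theta_z\int\phi^\top\phi\dd s,\qquad
 D(z)=\E^\theta_z\int\phi^\top\alpha\dd s,
\]
and we set $\|\xi\|_z^2=\xi\cdot A(z)\xi$. Assumption \ref{ass} controls $\delta$ along nearly optimal trajectories, whereas $\P^\theta_z$ may be far from optimal. The next lemma shows that the resulting loss can be absorbed.

\begin{lemma}[Comparison with a quadratic form]\label{lem:compare}
For every $z$ the following statements hold.
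\begin{enumerate}
\item[(a)] $K(z)\le2\|\xi\|_z^2+7r^2$. In particular, $2K(z)\le17\beta$ and $|D(z)|\le\sqrt{17}\,\beta$.
\item[(b)] If $K(z)\le70r^2$, then $\|\xi\|_z\le20r$.
\item[(c)] If $K(z)\ge50r^2$, then $\xi\cdot D(z)\ge12r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_s$ be the density of $\Q_z$ with respect to $\P_z^{\theta^*}$ on $\F_s$. By the Markov property,
\[
 \E_{\Q_z}[\rho_T/\rho_s\mid\F_s]=\E^{\theta^*}_z[(\rho_T/\rho_s)^2\mid\F_s]=1+r_{Z_s}(\theta^*)^2\le1+r^2.
\]
Under $\Q_z$ the process $\rho$ is a submartingale, and $\log\rho$ is the sum of a local martingale and $\frac12\int|\delta|^2\dd s$. Localization and Jensen's inequality give $\E_{\Q_z}[\int_s^T|\delta|^2\dd s'\mid\F_s]\le2r^2$. By Lemma \ref{lem:energy},
\begin{equation}\label{eq:expmoment}
 \E_{\Q_z}\exp\Big(\frac1{4r^2}\int|\delta|^2\dd s\Big)\le2.
\end{equation}
Let $\tau_k$ be the minimum of $T$ and the time at which $\int|\delta|^2\dd s$ reaches $k$, and put $\mu_k=\E^\theta_z\int_t^{\tau_k}|\delta|^2\dd s\le k$. On $\F_{\tau_k}$ the divergence $\KL(\P_z^\theta|\Q_z)$ equals $\frac12\E_z^\theta\int_t^{\tau_k}|\alpha|^2\dd s\le\mu_k+\|\xi\|_z^2$. The inequality $\E_\P F\le\KL(\P|\Q)+\log\E_\Q e^F$ and \eqref{eq:expmoment} yield
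\[
 \mu_k\le4r^2\big(\mu_k+\|\xi\|_z^2+1\big).
\]
We solve for $\mu_k$, use $r\le1/10$ and let $k\to\infty$. For $\mu=\E_z^\theta\int|\delta|^2\dd s$ this gives $\sqrt\mu\le\frac52r+\frac14\|\xi\|_z$. The triangle and Cauchy--Schwarz inequalities now show that
\[
 \tfrac34\|\xi\|_z-\tfrac52r\le\sqrt{2K(z)}\le\tfrac54\|\xi\|_z+\tfrac52r,\qquad
 \xi\cdot D(z)\ge\|\xi\|_z\big(\tfrac34\|\xi\|_z-\tfrac52r\big).
\]
This implies (a) and (b), since $\|\xi\|_z^2\le4\beta$ and $|D|^2\le2K\beta$. If $K(z)\ge50r^2$, then $\|\xi\|_z\ge6r$, and (c) follows.
\end{proof}

Since $w_\theta/\psi(z)=\mathrm d\Q_z/\mathrm d\P^\theta_z$, we have $\log w_\theta=-V(z)+\int\alpha\cdot\mathrm dW^\theta-\frac12\int|\alpha|^2\dd s$. Hence
\begin{equation}\label{eq:J}
 K(z)=\KL(\P_z^\theta|\Q_z),\qquad J(z):=-\E^\theta_z[\log w_\theta]=V(z)+K(z).
\end{equation}
Part (a), the Markov property and Lemma \ref{lem:energy} also give
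\begin{equation}\label{eq:moments}
 \E_z^\theta\Big(\int|\alpha|^2\dd s\Big)^k\le k!\,(17\beta)^k.
\end{equation}
In particular $\Var_z^\theta(\log w_\theta)\le C\beta^2$. Thus $J(z)$ and $A(z)$ can be estimated by plain averages at polynomial cost, however poor the candidate is. The quantities $V$, $K$ and $D$ require more work.

\subsection{Correcting a suboptimal control by resampling}

Let $n=\lceil51^4\beta^6r^{-8}\rceil$ and $t_j=jT/n$. We call a value of $Z_{t_j}$ a state of \emph{level} $j$. Let
\[
 G_j=\exp\Big(-\int_{t_{j-1}}^{t_j}\big(f+\tfrac12|u_\theta|^2\big)\dd s-\int_{t_{j-1}}^{t_j}u_\theta\cdot\mathrm dW^\theta\Big).
\]
For a state $z$ of level $j-1$, the variable $G_j\psi(Z_{t_j})/\psi(z)$ is the density of $\Q_z$ with respect to $\P_z^\theta$ on $\F_{t_j}$. Lemma \ref{lem:second}, the bound $|\alpha|^2\le2|\delta|^2+8B^2$ and \eqref{eq:expmoment} give
\begin{equation}\label{eq:onestep}
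 \E_z^\theta\big[G_j\psi(Z_{t_j})\big]=\psi(z),\qquad
 \E_z^\theta\big[G_j^2\psi(Z_{t_j})^2\big]\le\sqrt2\,e^{12\beta/n}\psi(z)^2\le2\psi(z)^2.
\end{equation}

A \emph{run} with $N$ particles from a state $z$ of level $k$ starts with a single particle $z$ of weight one. Suppose that at level $j<n$ it has particles $z_i$ with weights $w_i$. If $j=k$, put $\pi_1=1$. Otherwise compute a guide value $\widehat v_i$ for each particle, and let $\pi_i$ be the probabilities proportional to $w_ie^{-\widehat v_i}$. Then do the following $N$ times independently: draw an index $i$ from $\pi$, simulate one segment from $z_i$ to level $j+1$ under $\P^\theta$, and give the new particle the weight $w_iG_{j+1}/(N\pi_i)$. At level $n$ the run returns $\widehat\psi=\sum_iw_ie^{-g(z_i)}$.

Given $S\ge0$, we call the run \emph{well guided} if $-1\le\widehat v_i-V(z_i)\le S+1$ for all its guide values. We also write $\P$ for probabilities concerning the algorithm.

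\begin{lemma}[Accuracy of a run]\label{lem:particle}
For $0<\kappa\le1$,
\[
 \P\big(\text{the run is well guided and }|\widehat\psi/\psi(z)-1|>\kappa\big)\le\frac{4ne^{S+2}}{N\kappa^2}.
\]
\end{lemma}

\begin{proof}
At level $j$ put $m_i=w_i\psi(z_i)$ and $R_j=\sum_im_i$, so that $R_k=\psi(z)$ and $R_n=\widehat\psi$. Condition on the past, including the guide values of level $j$. By \eqref{eq:onestep}, $R_{j+1}$ has mean $R_j$ and
\begin{equation}\label{eq:var}
 \Var(R_{j+1}\mid\text{past})\le\frac2N\sum_i\frac{m_i^2}{\pi_i}.
\end{equation}
If the guide values of level $j$ lie in the stated range, then $\pi_i\ge e^{-S-2}m_i/R_j$, and the variance is at most $2e^{S+2}R_j^2/N$. Stop the martingale $R_j/\psi(z)$ at the first level where they do not. Its final variance is at most $(1+2e^{S+2}/N)^n-1$. We may assume $N\ge2ne^{S+2}$, since otherwise the claim is trivial. The variance is then at most $4ne^{S+2}/N$, and Chebyshev's inequality completes the proof.
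\end{proof}

We use Monte Carlo estimates of $J$ as guide values. By \eqref{eq:J} they are adequate wherever $K\le S$. This leads to a routine that is reliable under a condition at later times.

\begin{proposition}[Measurement]\label{prop:measure}
Let $S\ge0$ and $0<\eta\le1/2$. There is a routine of cost at most $(Me^S/\eta)^C$ that takes a state $z$ of level $k$ and returns estimates $\widehat\psi,\widehat K,\widehat D$ together with a finite list of states with levels in $\{k+1,\dots,n-1\}$, called its support. For each $y$ in the support it also returns a matrix with $0\preceq\widehat A(y)\preceq\beta I$. With probability at least $1-\eta$ both of the following hold.
\begin{enumerate}
\item[(i)] $\|\widehat A(y)-A(y)\|\le r^2/4$ for every $y$ in the support.
\item[(ii)] If $K\le S$ on the support, then the measurement is \emph{accurate}, meaning that
\[
 |\widehat\psi/\psi(z)-1|\le\varepsilon,\qquad|\widehat K-K(z)|\le10r^2,\qquad|\widehat D-D(z)|\le r^2.
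\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Selecting the restart points}

Verifying the condition in (ii) by a new measurement at every state of the support would cost exponentially in $n$. Instead we pool all supports and measure a subset whose size does not depend on the size of the pool. Fix an integer $m\ge1$. The space of symmetric tensors of order $m$ over $\R^p$ has dimension
\[
 q=\binom{p+m-1}{m}\le\min\big\{p^m,\ e^m(1+p/m)^m\big\}.
\]

\begin{lemma}[Selection]\label{lem:select}
Let $0\preceq\widehat A(y)\preceq\beta I$ be given for $y$ in a finite set $\mathcal P$. At a cost polynomial in $|\mathcal P|$, $p^m$ and $M$, one can find $\mathcal C\subset\mathcal P$ with $|\mathcal C|\le3qm\log(\beta/r^2)$ such that, for all $v\in\R^p$ and $y\in\mathcal P$,
\[
 v\cdot\widehat A(y)v\le4e\Big(1+\frac pm\Big)\max\Big\{r^2|v|^2,\ \max_{y'\in\mathcal C}v\cdot\widehat A(y')v\Big\}.
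\]
\end{lemma}

\begin{proof}
Let $A_y$ be the restriction of $\widehat A(y)^{\otimes m}$ to the symmetric tensors. Start with $\mathcal C=\emptyset$ and $\Sigma=r^{2m}I_q$. As long as some $y$ has $\tr(\Sigma^{-1}A_y)>4q$, add it to $\mathcal C$ and replace $\Sigma$ by $(1-\frac1{2q})\Sigma+\frac1{2q}A_y$. Since $\det(I+E)\ge1+\tr E$ for $E\succeq0$, each step multiplies $\det\Sigma$ by at least
\[
 \Big(1-\frac1{2q}\Big)^q\Big(1+\frac{4q}{2q-1}\Big)\ge\frac32.
\]
We always have $\Sigma\preceq\beta^mI_q$, so there are at most $3qm\log(\beta/r^2)$ steps. At the end $A_y\preceq4q\Sigma$ for all $y\in\mathcal P$, and $\Sigma$ is a convex combination of $r^{2m}I_q$ and the $A_{y'}$ with $y'\in\mathcal C$. Evaluate both quadratic forms at $v^{\otimes m}$ and take $m$-th roots.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

We choose
\[
 m=\big\lceil r\sqrt{p/\log p}\,\big\rceil,\qquad S=10^4r^2\Big(1+\frac pm\Big),\qquad
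 \frac1\eta=12\,\lceil\beta^2/r^4\rceil\,nqm\log(\beta/r^2).
\]
Starting with $\theta=0$, we repeat the following \emph{sweep} at most $\lceil\beta^2/r^4\rceil$ times.
\begin{enumerate}
\item Measure $z_0$ with the routine of Proposition \ref{prop:measure}.
\item For $k=1,\dots,n-1$, let $\mathcal P_k$ consist of all entries of level $k$ in the supports of the measurements made so far in this sweep. Select $\mathcal C_k\subset\mathcal P_k$ by Lemma \ref{lem:select}, and measure each state of $\mathcal C_k$.
\item If all measurements of the sweep have $\widehat K\le60r^2$, stop, and return $\theta$ and the estimate $\widehat\psi$ from step 1. Otherwise take a measurement with $\widehat K>60r^2$ whose level is as large as possible, and replace $\theta$ by the projection of $\theta+\frac{2r^2}{5\beta^2}\widehat D$ onto the unit ball.
\end{enumerate}
If no sweep stops, we return $\widehat\theta=0$ and $\widehat\Z=1$.

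\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:select} the algorithm makes at most $1/(4\eta)$ measurements. Each uses fresh randomness, so with probability at least $3/4$ statements (i) and (ii) of Proposition \ref{prop:measure} hold for all of them. We work on this event.

\emph{The decisive measurement is accurate.} Consider one sweep. Let $k^*$ be the level chosen in step 3, and $k^*=0$ if the sweep stops. We show by downward induction that all measurements of level $k\ge k^*$ are accurate. Suppose that this holds for all levels $j$ with $k<j<n$. Every measurement of such a level has $\widehat K\le60r^2$, so that $K\le70r^2$ on $\mathcal C_j$. By Lemma \ref{lem:compare}(b), statement (i) and $|\xi|\le2$, we have $\xi\cdot\widehat A\xi\le401r^2$ on $\mathcal C_j$. Lemmas \ref{lem:select} and \ref{lem:compare}(a) then give, for every $y\in\mathcal P_j$,
\[
 K(y)\le2\Big(4e\Big(1+\frac pm\Big)401r^2+r^2\Big)+7r^2\le S.
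\]
The support of a measurement of level $k$ lies in the union of these sets $\mathcal P_j$. By (ii) the measurement is accurate. For $k=n-1$ the support is empty, which starts the induction.

If the sweep stops, the measurement of $z_0$ is therefore accurate. It follows that $|\widehat\Z/\Z-1|\le\varepsilon$ and $K(z_0)\le70r^2$, which is the claim by \eqref{eq:J}.

\emph{Some sweep stops.} If a sweep does not stop, the state chosen in step 3 has $K>50r^2$. Lemma \ref{lem:compare} gives $\xi\cdot\widehat D\ge10r^2$ and $|\widehat D|\le5\beta$. Projection does not increase the distance to $\theta^*$, so $|\xi|^2$ decreases by at least
\[
 2\,\frac{2r^2}{5\beta^2}\,10r^2-\Big(\frac{2r^2}{5\beta^2}\Big)^225\beta^2=\frac{4r^4}{\beta^2}.
\]
Initially $|\xi|\le1$. Hence there are at most $\beta^2/(4r^4)$ updates, which is fewer than the permitted number of sweeps.

\emph{Cost.} On every execution the cost is at most $(Mp^me^S)^C$. Our choice of $m$ gives $m\log p\le\log p+r\sqrt{p\log p}$ and $S\le100+10^4r\sqrt{p\log p}$. This proves \eqref{eq:cost}.
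\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unbiased}]
Perform one run from $z_0$ with $\theta=0$ and $N=\lceil68n/\varepsilon^2\rceil$, with two changes. First, obtain each guide value by applying Theorem \ref{thm:upper} with accuracy $1/2$ to the problem started at that particle, and taking the median of $C\log N$ independent copies of $-\log\widehat\Z$. Given the particles of a level, all their guide values are then within $1$ of $V$ with probability at least $1-1/N$. Second, after the first step replace $\pi_i$ by $\pi_i/2+1/(2N)$.

The process $R_j$ is still a martingale, so the estimator is unbiased. The right-hand side of \eqref{eq:var} is at most $4e^2R_j^2/N$ if the guide values are within $1$ of $V$, and at most $4R_j^2$ in any case. Hence $\E R_{j+1}^2\le(1+34/N)\E R_j^2$, and the relative variance is at most $e^{\varepsilon^2/2}-1\le\varepsilon^2$.
\end{proof}

\begin{remark}[Errors do not accumulate]
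The bound $S$ is the same at every level. An error at later times increases the number of particles that a measurement needs, but it does not limit the accuracy of that measurement. The loss in Lemma \ref{lem:select} is therefore not compounded over the levels.
\end{remark}

\section{Hidden targets in the hyperbolic plane}\label{sec:lower}

We now prove Theorem \ref{thm:lower}. If $c_0$ is small, the condition $c_0r\sqrt p\ge\log p$ forces $p$ to be large, so we may assume $T\ge4$. In this section $(x,y)$ denotes a point of the upper half-plane, and $\nabla$ is the gradient in $(x,y)$.

\subsection{A family of sampling problems}

Consider hyperbolic Brownian motion,
\begin{equation}\label{eq:hyp}
 \mathrm dX_s=Y_s\dd W^1_s,\qquad\mathrm dY_s=Y_s\dd W_s^2,\qquad(X_0,Y_0)=(0,1),
\end{equation}
with the domain $O=\{|x|<e^T,\ e^{-T}<y<e^T\}$. For $a\in\R$ let
\[
 \Pi_a(x,y)=\frac{y}{(x-a)^2+y^2},\qquad H_a(x,y,t)=e^{-t}\,\Pi_a(x,y)^2.
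\]
The Poisson kernel $\Pi_a$ is harmonic and satisfies $|y\nabla\log\Pi_a|=1$. Along \eqref{eq:hyp}, $\log\Pi_a$ is therefore a Brownian motion with drift $-1/2$, and $H_a$ is a martingale. Our family consists of $g=0$ and the functions $g_a$ defined on the terminal points by
\begin{equation}\label{eq:ga}
 e^{-g_a}=1+\big(H_a-e^{-T/2}\big)_+,\qquad a\in\mathcal A:=2e^{-T/4}\mathbb Z\cap[0,1/2].
\end{equation}

\begin{lemma}[The targets are hidden]\label{lem:hidden}
An algorithm as in Theorem \ref{thm:lower} needs $N\ge e^{T/4}/8$ evaluations for this family.
\end{lemma}

\begin{proof}
Suppose that $g_a(x,y,t)\ne0$ at a terminal point, so that $\Pi_a>e^{t/2-T/4}$. We have $\Pi_a\le1/y$, $\Pi_a\le1/(2|x-a|)$ and $\Pi_a\le y/(x-a)^2$. The first two bounds exclude $y=e^T$ and $|x|=e^T$. If $t=T$, the second gives $|x-a|<e^{-T/4}$, and if $y=e^{-T}$, the third gives the same. Hence at most one $g_a$ is nonzero at any terminal point.

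For $g=0$ we have $\Z=1$. For $g_a$, optional stopping gives $\Z\ge1+(1+a^2)^{-2}-e^{-T/2}\ge3/2$. No output is within relative error $1/6$ of both values.

Run the algorithm on $g=0$. For some $a$, the probability that it evaluates a point with $g_a\ne0$ is at most $N/|\mathcal A|$. If it does not, then it produces the same output on $g_a$ from the same random numbers. It thus fails on $g_a$ with probability at least $3/4-N/|\mathcal A|$. Therefore $N\ge|\mathcal A|/2\ge e^{T/4}/8$.
\end{proof}

\subsection{An ansatz space of small dimension}

We first ignore the truncation in \eqref{eq:ga}. For the terminal weight $1+H_a$ we have $\psi=1+H_a$, and the optimal control is $v(x-a,y,t)$, where
\[
 v=y\nabla\log(1+H_0).
\]
Let $\zeta=(y^2+\mathrm iye^{-t/2})^{1/2}$, so that $|\zeta|\ge y$ and $\re\zeta\ge|\zeta|/\sqrt2$. Then $1+H_0=|x^2+\zeta^2|^2/(x^2+y^2)^2$, and Frullani's integral gives
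\[
 \log(1+H_0)=\int_0^\infty k_\omega(y,t)\cos(\omega x)\,\frac{\mathrm d\omega}\omega,\qquad k_\omega=4\re\big(e^{-\omega y}-e^{-\omega\zeta}\big).
\]
Put $v_\omega=y\nabla(k_\omega\cos\omega x)$. Since $|y\partial_y\zeta|\le|\zeta|$,
\begin{equation}\label{eq:vbound}
 |v_\omega|\le C\big(\lambda(\omega y)+\lambda(\omega|\zeta|)\big),\qquad\lambda(s)=se^{-s/\sqrt2}.
\end{equation}
We may therefore differentiate under the integral, and at every point
\begin{equation}\label{eq:rows}
 v=\int_0^\infty v_\omega\,\frac{\mathrm d\omega}\omega,\qquad|v_\omega|\le C,\qquad\int_0^\infty|v_\omega|\,\frac{\mathrm d\omega}\omega\le C.
\end{equation}
So only two frequency bands, around $1/y$ and $1/|\zeta|$, matter at a given point. Conversely, an optimal trajectory uses a given band only for a bounded time. To make this precise, let $\overline\Q_z$ be the law of the \emph{unstopped} process \eqref{eq:hyp} started at $z$ and controlled by $v$. Let $\nu_z$ be its occupation measure, defined by $\int F\dd\nu_z=\E_{\overline\Q_z}\int_t^TF(X_s,Y_s,s)\dd s$.

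\begin{lemma}[Occupation of frequency bands]\label{lem:occupation}
For all $z$ and all $\omega>0$ we have $\int|v_\omega|\dd\nu_z\le C$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{proposition}[Uniform approximation]\label{prop:features}
Let $p'=\lfloor p/2\rfloor$ and $\max\{4,\log p\}\le T\le\sqrt p$. There are frequencies $\omega_1,\dots,\omega_{p'}$ such that
\[
 \widetilde v=\frac{4T}{p'}\sum_{i=1}^{p'}v_{\omega_i}\qquad\text{and}\qquad\overline v=\int_{e^{-2T}}^{e^{2T}}v_\omega\,\frac{\mathrm d\omega}\omega
\]
satisfy $\|\widetilde v-\overline v\|_{L^2(\nu_z)}\le CT/\sqrt p$ for all $z=(x,y,t)$ with $|x|\le2e^T$, $|\log y|\le T$ and $0\le t\le T$.
\end{proposition}

\begin{proof}
Draw the $\log\omega_i$ independently and uniformly from $[-2T,2T]$, and fix $z$. The vectors $U_i=4Tv_{\omega_i}-\overline v$ in $L^2(\nu_z;\R^2)$ are centered. By \eqref{eq:rows} and Lemma \ref{lem:occupation} their norm is at most $CT$. Their variance in any fixed direction is smaller than this suggests: for a unit vector $F$, the Cauchy--Schwarz inequality and the same two facts give
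\[
 \E\langle F,U_i\rangle^2\le4T\int_0^\infty\Big(\int|v_\omega|\dd\nu_z\Big)\Big(\int|F|^2|v_\omega|\dd\nu_z\Big)\frac{\mathrm d\omega}\omega\le CT.
\]
By Lemma \ref{lem:talagrand}, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:conc}
 \|\widetilde v-\overline v\|_{L^2(\nu_z)}\le C\Big(\frac T{\sqrt p}+\sqrt{\frac{T\ell}p}+\frac{T\ell}p\Big).
\end{equation}
By Lemma \ref{lem:lipschitz} there is a deterministic set of at most $e^{C_1T}$ points $z$ on which the maximum of $\|\widetilde v-\overline v\|^2_{L^2(\nu_z)}$ is within $e^{-T}\le1/p$ of its supremum over the stated range. Take $\ell=(C_1+1)T$. With positive probability \eqref{eq:conc} holds at all these points, and its right-hand side is at most $CT/\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
As basis functions we take the gradient fields
\[
 \frac{4T}{\sqrt{p'}}\,y\nabla\big(k_{\omega_i}\cos\omega_ix\big),\qquad\frac{4T}{\sqrt{p'}}\,y\nabla\big(k_{\omega_i}\sin\omega_ix\big),\qquad i=1,\dots,p',
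\]
together with the constant field $(1,0)$ if $p$ is odd. The bound \eqref{eq:vbound} also holds with the sine, so $B\le CT$. The second assertion of the theorem is Lemma \ref{lem:hidden}. For $g=0$, Assumption \ref{ass} holds with $\theta^*=0$. For $g_a$, let $\theta_a$ be the unit vector with entries $\cos(\omega_ia)/\sqrt{p'}$ and $\sin(\omega_ia)/\sqrt{p'}$, and with coefficient zero for the constant field. Then $u_{\theta_a}(x,y,t)=\widetilde v(x-a,y,t)$.

For $e^{-T}\le y\le e^T$ we have $e^{-T}\le|\zeta|\le2e^T$, and \eqref{eq:vbound} gives $|v-\overline v|\le Ce^{-T}$. Consider the problem with terminal weight $1+H_a$. Up to time $\tau$, its optimal measure is a translate of $\overline\Q$. Proposition \ref{prop:features} therefore shows that, from every starting point,
\[
 \E_{\Q_z}\int|u^*-u_{\theta_a}|^2\dd s\le\frac{CT^2}p+CTe^{-2T}\le C_2c_0^2r^2=:h.
\]
Choose $c_0$ so small that $3h\le1/2$. By Lemmas \ref{lem:second} and \ref{lem:energy}, the relative error $r^0_z$ of $\theta_a$ for this problem satisfies $1+(r_z^0)^2\le(1-3h)^{-1/2}\le1+3h$.

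The truncation in \eqref{eq:ga} multiplies every importance weight by a factor in $[1-e^{-T/2},1]$. Hence, for the problem with terminal cost $g_a$,
\[
 r_z(\theta_a)\le\frac{r^0_z+e^{-T/2}}{1-e^{-T/2}}\le Cc_0r,
\]
where we used $e^{-T/2}\le p^{-1/2}\le c_0r$. This is at most $r$ once $c_0$ is a sufficiently small absolute constant.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

For bounded horizons and bounded linear ansatz spaces that attain relative error $r\le1/10$ from every starting point, we have determined the exponent of the worst-case estimation cost up to a factor of order $\sqrt{\log p}$. It is governed by the product $r\sqrt p$. In the worst case, enlarging the ansatz space thus lowers the exponent only if the attainable relative error falls roughly faster than $p^{-1/2}$.

The results have several limitations. The exponents and constants in Theorem \ref{thm:upper} are large, and we do not propose the algorithm for direct use. The returned control is guaranteed to be good in the Kullback--Leibler sense only; the variance bound of Corollary \ref{cor:unbiased} uses resampling. The lower bound concerns a particular basis and geometry, and structured bases may do better. We do not know whether the factor $\sqrt{\log p}$ is needed, what happens for large $r$, or whether restarts can be avoided. Finally, the induction in Section \ref{sec:algorithm} starts from a last time. Problems with unbounded stopping times, such as those studied in \cite{HJSSW}, would need a different argument.

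\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:measure}]
Along a trajectory drawn from $\P^\theta_z$ put, for $k<j\le n$,
\[
 I_j=\int_{t_{j-1}}^{t_j}\phi^\top\mathrm dW^\theta,\qquad
 \ell_j=\log G_j-V(Z_{t_j})+V(Z_{t_{j-1}}),\qquad\Xi=\sum_j\ell_jI_j.
\]
Then $\ell_j=\int_{t_{j-1}}^{t_j}\alpha\cdot\mathrm dW^\theta-\frac12\int_{t_{j-1}}^{t_j}|\alpha|^2\dd s$. By It\^o's formula, $\E|I_j|^2\le\beta/n$ and $\E|I_j|^4\le3(\beta/n)^2$. The It\^o isometry and \eqref{eq:moments} give
\[
 |\E\Xi-D(z)|\le\frac12\Big\|\int|\alpha|^2\dd s\Big\|_{L^2}\Big\|\max_j|I_j|\Big\|_{L^2}
 \le\frac{17\beta}{\sqrt2}\Big(\frac{3\beta^2}n\Big)^{1/4}\le\frac{r^2}3,
\]
by the choice of $n$. The Burkholder--Davis--Gundy inequality and \eqref{eq:moments} also give $\|\Xi\|_{L^2}\le\sum_j\|\ell_j\|_{L^4}\|I_j\|_{L^4}\le M^C$.

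The routine draws $N_1$ trajectories from $\P_z^\theta$. It starts a run with $N$ particles from $z$, and one from each later grid state of these trajectories. A run yields the estimate $\widehat V=-\log\widehat\psi$ at its starting state. The support consists of all particles that require a guide value. At $z$ and at each such particle $y$, the routine draws $N_2$ fresh trajectories and forms the sample means $\widehat J(y)$ of $-\log w_\theta$ and $\widehat A(y)$ of $\int\phi^\top\phi\dd s$. It uses $\widehat J(y)$ as the guide value. It returns the result $\widehat\psi$ of the run from $z$, the difference $\widehat K=\widehat J(z)-\widehat V(z)$, and the sample mean $\widehat D$ of $\Xi$ with $V$ replaced by $\widehat V$.

Let $\kappa=\min\{\varepsilon,\,r^2\eta/(48\sqrt{n\beta})\}$. We arrange that each of the following events has probability at most $\eta/4$.
\begin{enumerate}
\item The sample mean of $\sum_j|I_j|$ exceeds $4\sqrt{n\beta}/\eta$. This follows from Markov's inequality.
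\item The sample mean of $\Xi$ differs from $\E\Xi$ by more than $r^2/3$. By Chebyshev's inequality, some $N_1\le(M/\eta)^C$ suffices.
\item One of the at most $nN_1+1$ runs is well guided but has relative error above $\kappa$. By Lemma \ref{lem:particle}, some $N\le(Me^S/\eta)^C$ suffices.
\item At one of the at most $(nN_1+1)nN+1$ states concerned, $|\widehat J-J|>r^2$ or $\|\widehat A-A\|>r^2/4$. Here $\Var(\log w_\theta)\le C\beta^2$, and $\int\phi^\top\phi\dd s$ has Frobenius norm at most $\beta$. By Chebyshev's inequality, some $N_2\le(Me^S/\eta)^C$ suffices.
\end{enumerate}
The sample sizes are chosen in the order $N_1,N,N_2$, and the cost is as claimed.

Suppose that none of these events occurs. Then (i) holds. If $K\le S$ on the support, \eqref{eq:J} shows that every run is well guided. All runs then have relative error at most $\kappa\le1/2$, so that $|\widehat V-V|\le2\kappa$ at their starting states. It follows that $|\widehat K-K(z)|\le r^2+2\kappa\le10r^2$. Replacing $V$ by $\widehat V$ changes each $\ell_j$ by at most $4\kappa$, and hence the sample mean of $\Xi$ by at most $16\kappa\sqrt{n\beta}/\eta\le r^2/3$. Adding the three errors gives $|\widehat D-D(z)|\le r^2$.
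\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}\label{app:lower}

In this subsection the process \eqref{eq:hyp} is not stopped.

\begin{proof}[Proof of Lemma \ref{lem:occupation}]
Let $\chi(s)=\sech(s/2)$, so that $|\chi'|\le\chi/2$ and $\int_\R\chi=2\pi$. We have $\lambda(s)\le C\sech(\log s)$, and $|\zeta|$ is within a factor $2^{1/4}$ of $\max\{y,\sqrt y\,e^{-t/4}\}$. By \eqref{eq:vbound},
\[
 |v_\omega|\le C\chi(\log y+\log\omega)+C\chi(\log y-t/2+2\log\omega).
\]
It therefore suffices to bound $\E\int\chi(L_s)\dd s$ for $L_s=\log Y_s-\gamma s+\ell$, uniformly in $\gamma\in\{0,1/2\}$ and $\ell\in\R$. The measure $\overline\Q_z$ is the transform of $\P_z$ by the martingale $1+H_0$. It is thus a mixture of $\P_z$ and the transform $\P'_z$ by $H_0$, and we treat these two measures separately.

If a real process $L$ has unit diffusion coefficient and bounded drift $\mu_s$, then It\^o's formula for a primitive of $\chi$ gives, for either choice of sign,
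\begin{equation}\label{eq:ito}
 \E\int\big(\pm\mu_s-\tfrac14\big)\chi(L_s)\dd s\le2\pi.
\end{equation}
Under $\P_z$ the drift of $L$ is $-1/2-\gamma$, and so $\E\int\chi(L_s)\dd s\le8\pi$.

Under $\P_z'$ the control is $2y\nabla\log\Pi_0$, and $L$ has drift
\[
 \mu_s=-\frac12-\gamma+2\,\frac{X_s^2-Y_s^2}{X_s^2+Y_s^2}.
\]
This is always at least $-3$, and it is at least $3/5$ if $|X_s|\ge3Y_s$. By \eqref{eq:ito},
\[
 \frac7{20}\,\E'\int\chi(L_s)\dd s\le2\pi+\frac{18}5\,\E'\int\chi(L_s)\mathbf 1_{\{|X_s|<3Y_s\}}\dd s.
\]
Put $L'_s=-\log\Pi_0(X_s,Y_s)-\gamma s+\ell$. If $|X_s|<3Y_s$, then $|L_s-L_s'|=\log(1+X_s^2/Y_s^2)\le\log10$, and so $\chi(L_s)\le\sqrt{10}\,\chi(L'_s)$. Under $\P'_z$ the process $L'$ is a Brownian motion with drift $-3/2-\gamma$. By \eqref{eq:ito}, $\E'\int\chi(L_s')\dd s\le2\pi$, which completes the proof.
\end{proof}

\begin{lemma}[Dependence on the starting point]\label{lem:lipschitz}
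Let $T\ge4$, let the frequencies be arbitrary points of $[e^{-2T},e^{2T}]$, and let $\Delta=\widetilde v-\overline v$. On the range of $z$ in Proposition \ref{prop:features}, the function $z\mapsto\int|\Delta|^2\dd\nu_z$ is Lipschitz in $(x,\log y,t)$ with constant at most $e^{CT}$.
\end{lemma}

\begin{proof}
Write $\Psi=1+H_0$, and let $(X,Y)$ solve \eqref{eq:hyp} from $(0,1)$. Since the equation is linear,
\[
 \int|\Delta|^2\dd\nu_z=\frac1{\Psi(z)}\int_0^{T-t}\E\big[(\Psi|\Delta|^2)(x+yX_s,\,yY_s,\,t+s)\big]\dd s.
\]
We have $1\le\Psi\le1+y^{-2}$, $|y\nabla\Psi|\le2\Psi$ and $|\partial_t\Psi|\le\Psi$. Both terms of $\zeta^2$ have modulus at most $|\zeta|^2$, so the first and second derivatives of $\zeta$ with respect to $\log y$ and $t$ are $O(|\zeta|)$. As in \eqref{eq:vbound}, it follows that $\Delta$, $y\partial_y\Delta$ and $\partial_t\Delta$ are bounded by $CT$, and that $|\partial_x\Delta|\le CTe^{2T}$. On the stated range, the expression inside the expectation and its first derivatives in $(x,\log y,t)$ are therefore bounded by $e^{CT}(1+|X_s|)(1+Y_s^{-3})$. The claim follows from $\E X_s^2=e^s-1$ and $\E Y_s^{-6}=e^{21s}$.
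\end{proof}

\subsection{Auxiliary statements}

The first statement is classical; see \cite{Kaz}.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\alpha$ be progressively measurable with $\E[\int_s^T|\alpha|^2\dd s'\mid\F_s]\le h$ for all $s$. Then $\E(\int|\alpha|^2\dd s)^k\le k!\,h^k$ for all integers $k\ge1$, and $\E\exp(\gamma\int|\alpha|^2\dd s)\le(1-\gamma h)^{-1}$ for $0\le\gamma<1/h$.
\end{lemma}

\begin{proof}
Write the $k$-th power as $k!$ times an integral over $s_1<\dots<s_k$. Condition successively on $\F_{s_{k-1}},\dots,\F_{s_1}$ to obtain the first bound. The second follows by summing the exponential series.
\end{proof}

The next lemma is a variant of the H\"older bound in \cite{HR}.

\begin{lemma}[Second moment of a likelihood ratio]\label{lem:second}
Let $\alpha=u^*-u_\theta$, and let $\rho_s$ be the density of $\Q_z$ with respect to $\P^\theta_z$ on $\F_s$. Then
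\[
 \E_z^\theta[\rho_s^2]\le\Big(\E_{\Q_z}\exp\Big(3\int_t^s|\alpha|^2\dd s'\Big)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Under $\Q_z$ we have $\log\rho=U+\frac12\langle U\rangle$ for a continuous local martingale $U$ with $\langle U\rangle_s=\int_t^s|\alpha|^2\dd s'$. Hence $\E_z^\theta[\rho_s^2]=\E_{\Q_z}[\rho_s]=\E_{\Q_z}[e^{U_s-\langle U\rangle_s}e^{\frac32\langle U\rangle_s}]$. Apply the Cauchy--Schwarz inequality and note that $e^{2U-2\langle U\rangle}$ is a supermartingale.
\end{proof}

\begin{lemma}[Talagrand--Bousquet inequality \cite{Bou}]\label{lem:talagrand}
Let $U_1,\dots,U_N$ be independent, identically distributed and centered in a separable Hilbert space. Suppose that $\|U_i\|\le b$ and that $\E\langle F,U_i\rangle^2\le\varsigma^2$ for all unit vectors $F$. Then, with probability at least $1-e^{-\ell}$,
\[
 \Big\|\frac1N\sum_iU_i\Big\|\le\frac{2b}{\sqrt N}+\sqrt{\frac{2\varsigma^2\ell}N}+\frac{4b\ell}{3N}.
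\]
\end{lemma}

\begin{proof}
Let $E=\E\|\sum_iU_i\|\le b\sqrt N$. Bousquet's inequality, applied to the functionals $\langle F,\cdot\rangle$ with $\|F\|\le1$, states that $\|\sum_iU_i\|\le E+\sqrt{2\ell(N\varsigma^2+2bE)}+b\ell/3$ with probability at least $1-e^{-\ell}$. It remains to use $2\sqrt{\ell bE}\le E+b\ell$.
\end{proof}

\end{document}
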